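\documentclass[12pt,reqno]{amsart}

\usepackage[letterpaper,hmargin=1in,top=1in,bottom=1.2in]{geometry}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Ass}[Th]{Assumption}

\begin{document}

\title[Equilibria in Skew-Symmetric Factor Models]{Exact Laws of Equilibria in Gaussian Skew-Symmetric Factor Models}
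\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies equilibria computed from a real skew-symmetric $n\times n$ matrix $X$, that is, solutions of $Xx\in F(x)$ for a maximal monotone operator $F$ with $0\notin F(0)$. Maximal lotteries for pairwise comparisons and penalized network scores have this form. The matrix is an arbitrary skew-symmetric signal plus noise with independent $\cN(0,\sigma^2/n)$ entries above the diagonal. We find the law of the equilibrium for every $n\geq2$. It is an explicit reweighting, with weight at most two, of the law obtained when the whole noise matrix is replaced by one rank-two factor, spanned by the equilibrium and a single Gaussian vector. If $F$ is $\mu$-strongly monotone, the two laws assign the same probability to every event up to a relative error of $\exp(-n\mu^2/(2\sigma^2))$. For the maximal lottery, the weight depends only on the parity of the support size. This gives its distribution in closed form and, for known $\sigma$, finite-sample simultaneous confidence intervals for the true payoffs against it, at all signal strengths. With finitely many delocalized factors of fixed strengths, the support size and factor exposures of the lottery are asymptotically normal, on either side of the spectral separation threshold and at it.
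\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}

A table of head-to-head margins, or of net flows between locations, is a real skew-symmetric matrix. \citet{BEF} model such a table as
\begin{equation}\label{eq:model}
X=S+\frac{\sigma}{\sqrt n}W,\qquad
S=\sum_{j=1}^r\theta_j\bigl(u_jv_j^\top-v_ju_j^\top\bigr),
\end{equation}
where the vectors $u_j,v_j$ are orthonormal and $W$ is standardized skew-symmetric noise. They develop the spectral theory of this model. A factor separates from the noise when $\theta_j>\sigma$, and its plane is then estimated with a nonvanishing angular error. In both of their applications, the leading factor is used to order the items. In one of them, the second factor contains a cycle that no ordering describes.

When comparisons are cyclic, the standard substitute for a best item is the \emph{maximal lottery} \citep{Fishburn}. It is a probability vector $p$ with $Xp\leq0$, so that no item beats it on average. Regularized versions are used in learning from preference data \citep{Munos}. In networks, a common score is the Katz--Bonacich vector $(\mu I-X)^{-1}b$, which is the equilibrium of a linear-quadratic game \citep{BCZ}. These objects, with or without sign constraints and convex sparsity penalties, all solve
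\begin{equation}\label{eq:P}
Xx\in F(x)
\end{equation}
for a maximal monotone operator $F$ chosen by the analyst. We call a solution of \eqref{eq:P} an \emph{equilibrium}.

Spectral theory does not give the sampling distribution of a constrained equilibrium, since the constraints single out the coordinate axes. The delta method does not give it either, since the noise in \eqref{eq:model} has spectral norm of order one. Our goal is to find this distribution, and to determine how an equilibrium fitted to $X$ performs against the unobserved matrix $S$. Throughout, the noise is Gaussian and $0\notin F(0)$, so that $x=0$ is not a solution. Except in the asymptotic results on lotteries, the signal may have any rank and any norm.

\subsection{Equilibrium distribution}

Our main result is that the noise acts on the equilibrium as \emph{one additional factor}. Let $g$ be a standard Gaussian vector in $\R^n$. In \eqref{eq:P}, make the substitution
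\begin{equation}\label{eq:subst}
W\ \longmapsto\ g\omega^\top-\omega g^\top,\qquad \omega=x/\|x\|,
\end{equation}
and keep the solution, if there is one, for which $g^\top\omega$ exceeds an explicit nonpositive threshold. The new problem involves $n$ Gaussian variables in place of $n(n-1)/2$. It is the population problem with an added ridge penalty and an added white-noise forcing term.

We prove that the law of the equilibrium is exactly the law of this one-factor solution, reweighted by an explicit function with values in $[0,2]$ (Theorem~\ref{thm:exact}). Every event is therefore at most twice as likely in the original model as in the one-factor model. If $F$ is $\mu$-strongly monotone, then for every Borel set $\cA$,
\[
\bigl|\P(\wh x\in\cA)-\P(\wt x\in\cA)\bigr|
\leq e^{-n\mu^2/(2\sigma^2)}\,\P(\wt x\in\cA),
\]
where $\wh x$ and $\wt x$ denote the two solutions (Theorem~\ref{thm:ratio}). The bound involves neither $S$ nor any smoothness of $F$. Since the error is relative, it transfers large deviation probabilities with their prefactors, as well as limit laws for single coordinates, maxima, and support sizes.

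In the strongly monotone case, we also give a correction to the fitted payoffs $X\wh x$ that is computable when $\sigma$ is known. The standardized difference between the corrected payoffs and $S\wh x$ is the sum of two terms. The first is exponentially close to $\cN(0,I_n)$ in total variation. The second is parallel to $\wh x$, and for fixed $\sigma/\mu$ its mean squared length stays bounded as $n$ grows (Theorem~\ref{thm:debias}).

\subsection{Maximal lotteries}

The lottery problem is not strongly monotone, and its weight does not approach one. Instead, the weight equals two when the support has odd size and zero otherwise. The maximal lottery is thus distributed as the one-factor lottery conditioned on an event of probability exactly $1/2$ (Theorem~\ref{thm:lottery}). For known $\sigma$, we deduce finite-sample confidence intervals for the true payoffs of all $n$ items against the fitted lottery (Theorem~\ref{thm:ci}). They require no sample splitting and no condition on the factor strengths.

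For finitely many delocalized factors of fixed strengths, we obtain first- and second-order asymptotics (Theorems~\ref{thm:first} and~\ref{thm:second}). The lottery uses at most half of the items in the limit. It uses strictly fewer, however weak the factors are, unless the factor space is asymptotically orthogonal to the constant vector. The threshold $\theta_j=\sigma$ plays no role in these results.

\subsection{Relation to existing theory}

Exact results on random symmetric games concern the case without a signal. \citet{FR} for tournaments, and \citet{Brandl} for a general class of sign-symmetric laws, find the distribution of the support of the maximal lottery: it is uniform on the subsets of odd size. Brandl attributes the i.i.d.\ case to an unpublished manuscript of Roberts, and the role of parity goes back to \citet{Kaplansky}. The sign symmetry on which these results rest fails when $S\neq0$. \citet{Zhou} studies equilibrium fluctuations in random matrix games without the skew-symmetry constraint. A game with one transitive factor and skew-symmetric noise appears as a model of skill in \citet{Czarnecki}.

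For Lotka--Volterra equilibria with Gaussian elliptic interactions, \citet{GHN} use approximate message passing to find the limiting empirical distribution of the coordinates. The ridge term produced by \eqref{eq:subst} is a finite-sample form of the Onsager correction in that literature. Convergence of the empirical distribution does not identify the fluctuations of averages or the behavior of the largest coordinates. Our comparison concerns the joint law of all $n$ coordinates.

Replacing a Gaussian matrix by Gaussian vectors is the idea of the inequality of \citet{Gordon} and of its convex version \citep{TOH}, and \eqref{eq:subst} is modeled on it. Those theorems compare optimal values for matrices with independent entries. Information about optimizers is then obtained in the form of concentration of Lipschitz statistics, as in \citet{CMW}. Our correction of the fitted payoffs is a counterpart of the degrees-of-freedom adjustment in regression; see \citet{BZ} and \citet{CMW}.

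The proof is a Kac--Rice computation. Such computations have been used to count Nash equilibria \citep{McLennan}, to analyze random conic programs \citep{AB}, and to locate empirical risk minimizers at the exponential scale \citep{AMS}. Like the last of these papers, we integrate over a deterministic constraint set that contains all solutions. Signed counts of critical points are known to depend on a Gaussian field only through its local geometry \citep{AT}, but they are not probabilities. Two properties of skew-symmetric noise turn this principle into a comparison of laws. First, adding such a matrix preserves monotonicity, so the Kac--Rice determinant has a fixed sign. Second, by the identity of \citet{GG}, averaging the determinant over the noise amounts to averaging over a \emph{real} Gaussian ridge parameter. A reflection of this parameter then gives bounds that do not depend on the dimension.

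\subsection{Outline of the paper}

Section~\ref{sec:setting} defines the two problems. Section~\ref{sec:law} states the exact law and its consequences for inference. Section~\ref{sec:lottery} treats maximal lotteries, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\smallskip
\noindent\textit{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $z_+$ for the entrywise positive part, and $\one$ for the all-ones vector. The density of $\cN(0,I_d)$ is $\varphi_d$, with $\varphi=\varphi_1$, and $\Phi$ is the standard normal distribution function. The letter $\xi$ denotes a standard normal variable, and $\Rightarrow$ denotes convergence in distribution.

\section{Setting}\label{sec:setting}

Let $n\geq2$, $\sigma>0$, and $\sigma_n=\sigma/\sqrt n$. A \emph{standard skew-symmetric Gaussian matrix} is a real skew-symmetric matrix with independent $\cN(0,1)$ entries above the diagonal.

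\begin{Ass}\label{ass:noise}
The observed matrix is $X=S+\sigma_nW$, where $S$ is a deterministic real skew-symmetric $n\times n$ matrix and $W$ is a standard skew-symmetric Gaussian matrix.
\end{Ass}

\begin{Ass}\label{ass:F}
The set-valued map $F$ on $\R^n$ is deterministic and maximal monotone, and $0\notin F(0)$. The number $\mu\geq0$ is such that
\[
(x-x')^\top(y-y')\geq\mu\|x-x'\|^2
\qquad\text{whenever } y\in F(x),\ y'\in F(x').
\]
\end{Ass}

The choice $\mu=0$ is always allowed. If $\mu>0$, then \eqref{eq:P} has exactly one solution. We refer to \citet{BC} for this and other standard facts on monotone operators.

The maximal lottery corresponds to the normal cone of the simplex, and a regularized lottery to the subdifferential of a convex penalty on the simplex. Another family is
\begin{equation}\label{eq:scores}
F(x)=\mu x-b+\partial h(x),
\end{equation}
with $h$ closed, proper and convex, and $b\notin\partial h(0)$. Taking $h=0$ gives Katz--Bonacich scores, and $h=\lambda\|\cdot\|_1$ gives sparse scores. The indicator of the positive orthant gives the saturated equilibrium of a Lotka--Volterra system with predator--prey matrix $X$.

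Set
\[
\kappa=\frac{\mu}{\sigma_n}=\frac{\mu\sqrt n}{\sigma}.
\]
For $g\in\R^n$, the \emph{one-factor problem} is to find $x\neq0$ such that
\begin{equation}\label{eq:R}
\bigl[S+\sigma_n(g\omega^\top-\omega g^\top)\bigr]x\in F(x),
\qquad \omega=\frac{x}{\|x\|},\qquad \tau:=g^\top\omega>-\kappa .
\end{equation}
The left-hand side equals $Sx+\sigma_n\|x\|g-\sigma_n\tau x$. For example, with $F$ as in \eqref{eq:scores}, the inclusion reads
\[
b+Sx+\sigma_n\|x\|g\ \in\ (\mu+\sigma_n\tau)x+\partial h(x).
\]
If $h$ is separable and $S$ has rank $2r$, this is a coordinatewise thresholding rule, in which the coordinates interact only through $2r+2$ scalars. Let $\cD$ be the set of $g$ for which \eqref{eq:R} has a solution.

\begin{propo}\label{prop:unique}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:F} hold.
\begin{enumerate}
\item[(i)] Almost surely, if \eqref{eq:P} has solutions, they lie on one ray from the origin, and one of them has the smallest norm.
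\item[(ii)] The same is true of \eqref{eq:R} for every $g\in\cD$. The set $\cD$ is Borel, and the map $g\mapsto\omega$ is locally Lipschitz on $\cD$.
\end{enumerate}
\end{propo}

Let $\wh x$ be the shortest solution of \eqref{eq:P}, and set $\wh y=X\wh x$ and $\wh\omega=\wh x/\|\wh x\|$. For $g\sim\cN(0,I_n)$, let $\wt x$ be the shortest solution of \eqref{eq:R}, and let $\wt y$ be the left-hand side of the inclusion at $\wt x$. Any event about one of these pairs includes its existence, and any function of it is set to zero when it does not exist.

\section{Equilibrium distribution}\label{sec:law}

\subsection{Exact law}

By Proposition~\ref{prop:unique} and Rademacher's theorem, the Jacobian matrix $J=\partial\omega/\partial g$ exists almost everywhere on $\cD$, as a derivative relative to $\cD$. Define
\begin{equation}\label{eq:weight}
\Lambda(g)=1+e^{-2\kappa(\kappa+\tau)}\det\bigl(I_n-2(\kappa+\tau)J\bigr),\qquad g\in\cD,
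\end{equation}
and set $\Lambda=0$ outside $\cD$.

\begin{Th}\label{thm:exact}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:F} hold. Then $0\leq\Lambda\leq2$ almost everywhere and, for every Borel function $f\geq0$,
\begin{equation}\label{eq:exact}
\E f(\wh x,\wh y)=\E\bigl[f(\wt x,\wt y)\Lambda(g)\bigr].
\end{equation}
If \eqref{eq:P} is almost surely solvable, there is a random variable $T>-\kappa$, on an enlarged probability space, such that
\begin{equation}\label{eq:G}
G=W\wh\omega+T\wh\omega
\end{equation}
has density $\Lambda$ with respect to $\cN(0,I_n)$.
\end{Th}

For a deterministic unit vector $\omega$, adding an independent standard normal multiple of $\omega$ to $W\omega$ produces a standard Gaussian vector. The direction $\wh\omega$ depends on the noise. The second assertion says that this dependence can be absorbed into the one scalar $T$, at the price of the weight $\Lambda$. The next theorem bounds that price.

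\begin{Th}\label{thm:ratio}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:F} hold, and set
\[
\delta=\frac{\Phi(-\kappa)}{\Phi(\kappa)}\leq\exp\Bigl(-\frac{n\mu^2}{2\sigma^2}\Bigr).
\]
Then, for every Borel set $\cA\subset\R^n\times\R^n$,
\begin{equation}\label{eq:ratio}
\bigl|\P\bigl((\wh x,\wh y)\in\cA\bigr)-\P\bigl((\wt x,\wt y)\in\cA\bigr)\bigr|
\leq\delta\,\P\bigl((\wt x,\wt y)\in\cA\bigr).
\end{equation}
If $\mu>0$, the law of $G$ is within total variation distance $\delta$ of $\cN(0,I_n)$.
\end{Th}

The constant $\delta$ cannot be improved for any $n$ or $\mu$. Indeed, let $F$ be the normal cone of a single nonzero point. Then Assumption~\ref{ass:F} holds for every $\mu$, problem \eqref{eq:P} is always solvable, and \eqref{eq:R} is solvable with probability $\Phi(\kappa)$. Thus \eqref{eq:ratio} is an equality for $\cA=\R^n\times\R^n$.

The linear case is a statement about the resolvent. For $\mu>0$ and $b\neq0$, the vector $(\mu I-X)^{-1}b$ has, up to relative error $\delta$, the law of the solution of
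\[
x=\bigl((\mu+\sigma_n\tau)I-S\bigr)^{-1}\bigl(b+\sigma_n\|x\|g\bigr),\qquad \tau=\frac{g^\top x}{\|x\|}>-\kappa.
\]
This is a finite-sample form of subordination for deformed semicircle laws, with $\mu+\sigma_n\tau$ in the role of the subordination function.

\subsection{Inference}

The vector $S\wh x$ records the true payoff of each item against the fitted equilibrium. In the model \eqref{eq:model}, it lies in the factor space. By \eqref{eq:G}, the in-sample payoffs $X\wh x$ must be corrected by $\sigma_nT\wh x$, and $T$ is not observed. For $\mu>0$, it can be estimated without knowledge of $S$.

In this case $\wh\omega$ is a locally Lipschitz function of $X$. Define $\wh T$ as the divergence at $h=0$ of the map
\[
h\longmapsto\wh\omega\bigl(X+\sigma_n(h\,\wh\omega(X)^\top-\wh\omega(X)h^\top)\bigr),\qquad h\in\R^n.
\]
It exists almost surely and depends only on $X$, $F$, and $\sigma$. If $F$ is single-valued and differentiable at $\wh x$, then
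\[
\wh T=\sigma_n\Tr\Bigl[(I_n-\wh\omega\wh\omega^\top)\bigl(DF(\wh x)-X\bigr)^{-1}\Bigr].
\]

\begin{Th}\label{thm:debias}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:F} hold with $\mu>0$, and set $\wh s=X\wh x+\sigma_n\wh T\wh x$. Then
\[
\frac{\wh s-S\wh x}{\sigma_n\|\wh x\|}=G+(\wh T-T)\wh\omega,
\qquad
\E(\wh T-T)^2\leq1+\frac{\sigma^2}{\mu^2}+\frac{C}{\sqrt n},
\]
where $C$ depends only on $\sigma/\mu$.

In particular, fix $\sigma/\mu$ and $\alpha\in(0,1)$, and let $q_n$ be the $(1-\alpha)$-quantile of $\|g\|_\infty$. Along any sequence of problems with $\sqrt{\log n}\,\|\wh\omega\|_\infty\to0$ in probability,
\[
\P\bigl(\|\wh s-S\wh x\|_\infty\leq q_n\sigma_n\|\wh x\|\bigr)\longrightarrow1-\alpha .
\]
\end{Th}

The Gaussian term has length of order $\sqrt n$, whereas the remainder has length of order one and an observed direction. The bound is uniform over all signals, so it covers critical strengths, repeated strengths, and a growing number of factors.

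\subsection{Relaxing assumptions}

Separable heteroskedasticity and dependence reduce to Assumption~\ref{ass:noise}. Suppose $X=S+\sigma_nMWM^\top$ for a deterministic invertible matrix $M$. The vector $M^\top x$ then solves \eqref{eq:P} with signal $M^{-1}SM^{-\top}$ and operator $M^{-1}F(M^{-\top}\,\cdot\,)$. This operator satisfies Assumption~\ref{ass:F} with $\mu/\|M\|^2$ in place of $\mu$.

The results also hold conditionally on a random $S$ that is independent of $W$. Any further independent noise, such as sender and receiver effects, may therefore be included in $S$. It then remains in the one-factor problem and in the target $S\wh x$.

\section{Maximal lotteries}\label{sec:lottery}

\subsection{Finite-sample law}

We allow linear restrictions on the lottery, such as caps on its weights. Let $\cP$ be a nonempty polytope in the hyperplane $\one^\top p=1$, and let $\cC$ be the cone it generates. An equilibrium of the symmetric game on $\cP$ is a point $\wh p\in\cP$ with $q^\top X\wh p\leq0$ for all $q\in\cP$. This is \eqref{eq:P} for the normal cone of $\cP$, and we take $\mu=0$. The equilibrium exists by the minimax theorem and is almost surely unique by Proposition~\ref{prop:unique}. Let $\wh k$ be the dimension of the smallest face of $\cC$ containing it. When $\cP$ is the simplex, $\wh p$ is the maximal lottery and $\wh k$ is the size of its support.

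Let $\pi(z)$ be the Euclidean projection of $z$ onto $\cC$; for the simplex, $\pi(z)=z_+$. Let $k(z)$ be the dimension of the smallest face containing $\pi(z)$. When $\pi(z)\neq0$, set
\[
\tau(z)=\|\pi(z)\|,\qquad\omega(z)=\pi(z)/\tau(z),
\]
and let $\Pi(z)$ be the orthogonal projector onto the vectors in the span of that face that are orthogonal to $\omega(z)$. Finally, put $R=S/\sigma_n$.

\begin{Th}\label{thm:lottery}
Suppose Assumption~\ref{ass:noise} holds. The one-factor problem for the game on $\cP$ is equivalent to
\begin{equation}\label{eq:z}
z=R\,\omega(z)+g,\qquad\pi(z)\neq0 .
\end{equation}
This equation has at most one solution. The event that it has a solution with $k(z)$ odd has probability $1/2$. Conditionally on this event, $\pi(z)/\one^\top\pi(z)$ has the law of $\wh p$.

Moreover, the vector $\wh z=X\wh\omega/\sigma_n+T\wh\omega$ satisfies $\pi(\wh z)=T\wh\omega$ and has the Lebesgue density
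\begin{equation}\label{eq:density}
2\cdot\one\{k(z)\text{ odd}\}\;
\varphi_n\bigl(z-R\,\omega(z)\bigr)\,
\det\Bigl(I_n-\frac{\Pi(z)R\,\Pi(z)}{\tau(z)}\Bigr).
\end{equation}
\end{Th}

For $S=0$, the theorem gives $\P(\wh k=j)=2\,\P(k(g)=j)$ for odd $j$. The probabilities $\P(k(g)=j)$ are the conic intrinsic volumes of $\cC$ \citep{ALMT}. For the simplex, we recover the Gaussian case of the theorem of \citet{Brandl}.

Formula \eqref{eq:density} also shows that, given $\wh p$ and $X\wh p$, the variable $T$ is a mixture of chi variables. Their degrees of freedom lie between $\wh k-\rank S$ and $\wh k$. This leads to the following intervals.

\begin{Th}\label{thm:ci}
Suppose Assumption~\ref{ass:noise} holds, $\rank S\leq2r$, and $\cP$ is the simplex. For $s,t>0$, set
\[
T_-=\Bigl(\sqrt{(\wh k-2r-1)_+}-s\Bigr)_+,\qquad T_+=\sqrt{\wh k}+s.
\]
With probability at least $1-4n\Phi(-t)-2e^{-s^2/2}$, simultaneously for all $i$,
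\[
\sigma_n\bigl(T_-\wh p_i-t\|\wh p\|\bigr)
\leq(S\wh p)_i-(X\wh p)_i\leq
\sigma_n\bigl(T_+\wh p_i+t\|\wh p\|\bigr).
\]
\end{Th}

Since $T_+-T_-\leq2s+\sqrt{2r+1}$, the intervals have length close to $2t\sigma_n\|\wh p\|$ when $r$ and $s$ are fixed and $\|\wh p\|_\infty/\|\wh p\|$ is small. To first order, this is the length of Bonferroni intervals computed from an independent second copy of the data. The upper limits do not involve $r$ and hold for every signal. As $X\wh p\leq0$, they certify that no item truly beats the fitted lottery by more than $\sigma_n(T_+\|\wh p\|_\infty+t\|\wh p\|)$.

\subsection{First-order asymptotics}

For the rest of the section, $\cP$ is the simplex and $S$ is the factor signal in \eqref{eq:model}. Let $U=(u_1,v_1,\ldots,u_r,v_r)$, so that $S=\sigma UKU^\top$, where
\[
K=\bigoplus_{j=1}^r\frac{\theta_j}{\sigma}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The loading $\ell_i\in\R^{2r}$ of item $i$ is the $i$th row of $\sqrt n\,U$. Thus $n^{-1}\sum_i\ell_i\ell_i^\top=I_{2r}$.

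\begin{Ass}\label{ass:load}
The number of factors $r$, the strengths $\theta_j>0$, and $\sigma$ are fixed. As $n\to\infty$, the empirical distribution of $\ell_1,\ldots,\ell_n$ converges weakly to the law of a random vector $\ell$ with $\E\ell\ell^\top=I_{2r}$.
\end{Ass}

The moment condition is the delocalization requirement: no set of $o(n)$ items carries a fixed share of a factor direction. With $\xi$ independent of $\ell$, consider the equations
\begin{equation}\label{eq:fixed}
Y=\ell^\top Ka+\xi,\qquad\rho=\E Y_+^2,\qquad\sqrt\rho\,a=\E[\ell\,Y_+]
\end{equation}
for $a\in\R^{2r}$ and $\rho>0$.

\begin{Th}\label{thm:first}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:load} hold. Then \eqref{eq:fixed} has a unique solution, and
\[
\wh k/n\longrightarrow\rho,\qquad U^\top\wh\omega\longrightarrow a
\qquad\text{in probability}.
\]
Moreover, $\rho=\P(Y>0)\leq1/2$, with equality if and only if $\E\ell=0$.
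\end{Th}

The norm of $\E\ell$ is the limiting cosine of the angle between $\one$ and the factor space. For the leading estimated plane, \citet{BEF} report cosines of $0.991$ for stocks and $0.82$ for migration. This suggests that $\E\ell\neq0$ is the relevant case in applications.

\subsection{Second-order asymptotics}

Let $(a_n,\rho_n)$ solve \eqref{eq:fixed} with the empirical distribution of the loadings in place of the law of $\ell$. Define
\[
H=\frac{\E[\ell\ell^\top\one\{Y>0\}]-aa^\top}{\sqrt\rho},
\qquad c=\E\bigl[\ell\,\varphi(\ell^\top Ka)\bigr].
\]
Let $(\eta,\chi)$ be a centered Gaussian vector in $\R^{2r}\times\R$ whose covariance is the expected conditional covariance, given $\ell$, of
\[
\Bigl(\frac{\ell\,Y_+}{\sqrt\rho}-\frac{a\,Y_+^2}{2\rho},\ \one\{Y>0\}\Bigr).
\]

\begin{Th}\label{thm:second}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:load} hold. Then $I-HK$ is invertible and, jointly,
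\[
\begin{aligned}
\sqrt n\,(U^\top\wh\omega-a_n)&\Longrightarrow(I-HK)^{-1}\eta,\\
\sqrt n\,(\wh k/n-\rho_n)&\Longrightarrow\chi+c^\top K(I-HK)^{-1}\eta .
\end{aligned}
\]
Moreover, for deterministic sets $\mathcal I_n$ of $o(n)$ items, the total variation distance between the law of $(\wh z_i)_{i\in\mathcal I_n}$ and $\bigotimes_{i\in\mathcal I_n}\cN(\ell_i^\top Ka_n,1)$ tends to zero.
\end{Th}

As an example, take one purely cyclic factor, that is, a plane orthogonal to $\one$. Then $a_n=0$, $\rho_n=1/2$, $c=0$, and $H=I_2/\sqrt2$. The support size has the same Gaussian limit as under pure noise, while
\[
\sqrt n\,U^\top\wh\omega\Longrightarrow
\cN\Bigl(0,\ \frac{1-1/\pi}{1+\theta_1^2/(2\sigma^2)}\,I_2\Bigr).
\]
The lottery thus hedges the cycle. The variance of its exposure decreases smoothly as $\theta_1$ passes through $\sigma$.

\section{Conclusion}\label{sec:conclusion}

For monotone equilibrium problems, Gaussian skew-symmetric noise can be replaced by a single factor. The replacement changes the law by an explicit weight of at most two. Under strong monotonicity, it changes every probability by an exponentially small relative amount. The consequences include the distribution of the maximal lottery for an arbitrary signal, and confidence intervals that are unaffected by the spectral phase transition.

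Two restrictions remain. The proof uses Gaussianity at every $n$, and we make no universality claim. It would be useful to know whether, for other noise laws and delocalized solutions, the two models are still contiguous. In addition, the eigenvector problem and its sparse versions are not monotone and involve two real vectors at once. They are not covered here, and an exact law for them would need a different comparison model.

\newpage
\appendix

\section{Preliminaries and counting formulas}\label{app:prelim}

Assumptions~\ref{ass:noise} and~\ref{ass:F} hold throughout Appendices~\ref{app:prelim}--\ref{app:debias}. We use the area formula \citep[Section~3.3]{EG} in the following form. If $\Psi:\R^N\to\R^N$ is locally Lipschitz and $h\geq0$ is Borel, then
\[
\int_{\R^N}\sum_{a\in\Psi^{-1}(b)}h(a)\,db=\int_{\R^N}h(a)\,|\det D\Psi(a)|\,da .
\]
In particular, $\Psi$ maps null sets, and the set where $\det D\Psi=0$, to null sets.

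\subsection{The normalized graph}

For $(x,y)$ in the graph $\gr F$ with $x\neq0$ and $x^\top y=0$, set
\[
\omega=\frac{x}{\|x\|},\qquad\nu=\frac{y-Sx}{\sigma_n\|x\|}.
\]
Let $\Sigma$ be the set of all such pairs $(\omega,\nu)$. They satisfy $\|\omega\|=1$ and $\omega^\top\nu=0$. Since $\gr F$ is closed, $\Sigma$ is a countable union of compact sets.

For $(\omega,\nu)\in\Sigma$, the set of $\varrho\geq0$ with $\varrho\,(\omega,S\omega+\sigma_n\nu)\in\gr F$ is closed and nonempty, and it omits zero because $0\notin F(0)$. Its minimum is a lower semicontinuous function of $(\omega,\nu)$. Let $\iota(\omega,\nu)\in\gr F$ be the corresponding point. The map $\iota$ is Borel.

The matrices in \eqref{eq:P} and \eqref{eq:R} are skew-symmetric, so every solution satisfies $x^\top y=0$. The two problems therefore reduce, respectively, to finding $(\omega,\nu)\in\Sigma$ with
\begin{equation}\label{eq:reduced}
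W\omega=\nu\qquad\text{and}\qquad g=\nu+\tau\omega\ \text{ for some }\tau>-\kappa .
\end{equation}
In both cases, the shortest solution on the ray through $\omega$ is given by $\iota(\omega,\nu)$.

Take two points of $\Sigma$, arising from $(x,y)$ and $(x',y')$. Skew-symmetry of $S$ and the relations $\omega^\top\nu=\omega'^\top\nu'=0$ give
\[
(x-x')^\top(y-y')=\sigma_n\|x\|\|x'\|\,(\omega-\omega')^\top(\nu-\nu').
\]
Also, $\|x-x'\|^2=(\|x\|-\|x'\|)^2+\|x\|\|x'\|\|\omega-\omega'\|^2$. Hence Assumption~\ref{ass:F} implies
\begin{equation}\label{eq:mono}
(\omega-\omega')^\top(\nu-\nu')\geq\kappa\|\omega-\omega'\|^2 .
\end{equation}

The next lemma is a spherical version of the parametrization of monotone sets due to \citet{Minty}.

\begin{lem}\label{lem:charts}
The set $\Sigma$ is a countable disjoint union of Borel sets of the form $\{(\omega(t),\nu(t)):t\in E\}$. Here $E\subset\R^{n-1}$ is bounded and Borel, and the parametrization is injective and Lipschitz. On each $E$, there is a Lipschitz $n\times(n-1)$ matrix function $Q(t)$ whose columns form an orthonormal basis of $\omega(t)^\perp$.
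\end{lem}

\begin{proof}
Fix $(\omega_0,\nu_0)\in\Sigma$ and $\eps\leq1/2$, and put $P=I_n-\omega_0\omega_0^\top$. Take two points of $\Sigma$ within distance $\eps$ of $(\omega_0,\nu_0)$, with differences $a=\omega-\omega'$ and $b=\nu-\nu'$. From $(\omega+\omega')^\top a=0$ and $\omega^\top b+\nu'^\top a=0$, we obtain
\[
|\omega_0^\top a|\leq\eps\|a\|,\qquad
|\omega_0^\top b|\leq\eps\|b\|+(\|\nu_0\|+1)\|a\|.
\]
Thus $\|Pa\|^2+\|Pb\|^2\geq c_0(\|a\|^2+\|b\|^2)$, where $c_0>0$ depends only on $\|\nu_0\|$. By \eqref{eq:mono},
\[
(Pa)^\top Pb=a^\top b-(\omega_0^\top a)(\omega_0^\top b)\geq-\eps\|a\|\|b\|.
\]
Therefore $\|P(a+b)\|^2\geq(c_0-\eps)(\|a\|^2+\|b\|^2)$. For $\eps<c_0$, the map $(\omega,\nu)\mapsto t=P(\omega+\nu)$ is bi-Lipschitz from this neighborhood in $\Sigma$ onto a subset of $\omega_0^\perp\cong\R^{n-1}$. A smooth orthonormal frame of $\omega^\perp$ exists on the cap $\|\omega-\omega_0\|\leq1/2$. Countably many such neighborhoods cover $\Sigma$, and we make them disjoint by successive differences.
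\end{proof}

We call these sets \emph{charts}. On a chart, extend $\omega,\nu,Q$ to Lipschitz functions on $\R^{n-1}$. Almost every $t\in E$ is a density point of $E$ at which the extensions are differentiable, and we consider only such $t$. Every direction is then a limit of secant directions within $E$, so relations valid on $E$ can be differentiated at $t$. Define the $(n-1)\times(n-1)$ matrices
\[
A=Q^\top D\omega,\qquad B=Q^\top D\nu .
\]
Since $\|\omega\|=1$ on $E$, we have $D\omega=QA$. Hence \eqref{eq:mono} gives
\begin{equation}\label{eq:AB}
(Ah)^\top Bh\geq\kappa\|Ah\|^2,\qquad h\in\R^{n-1}.
\end{equation}

\subsection{Determinants}

In this subsection, $Z$ is a standard skew-symmetric Gaussian matrix of size $n-1$. The first lemma is the Godsil--Gutman identity with a deterministic matrix added.

\begin{lem}\label{lem:GG}
For all real square matrices $A,B$ of size $n-1$,
\[
\E\det(B-ZA)=\E\det(B+\xi A).
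\]
\end{lem}

\begin{proof}
By continuity we may assume that $A$ is invertible, and then that $A=I$. Expand $\det(B-Z)$ as a signed sum of products of a minor $\det Z_{\mathcal I\mathcal J}$ and the complementary minor of $B$. If $\mathcal I\neq\mathcal J$, take $i\in\mathcal I\setminus\mathcal J$. Reversing the signs of row and column $i$ preserves the law of $Z$ and reverses the sign of this minor, so its mean is zero. A principal minor vanishes if $|\mathcal I|$ is odd and is a squared Pfaffian otherwise. The monomials of the Pfaffian are orthonormal. Thus $\E\det Z_{\mathcal I\mathcal I}$ is the number of perfect matchings of $\mathcal I$, which equals $\E\xi^{|\mathcal I|}$. The resulting sum is the expansion of $\E\det(B+\xi I)$.
\end{proof}

\begin{lem}\label{lem:det}
Suppose $A,B$ satisfy \eqref{eq:AB}. There is a sign $\epsilon\in\{\pm1\}$ such that $\epsilon\det(B-ZA)\geq0$ for every value of $Z$, and the polynomial $d(\tau)=\epsilon\det(B+\tau A)$ has the following properties.
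\begin{enumerate}
\item[(i)] Either $d\equiv0$, or $d$ is positive and nondecreasing on $(-\kappa,\infty)$.
\item[(ii)] For $s>0$, we have $|d(-\kappa-s)|\leq d(-\kappa+s)$.
\item[(iii)] $\E|\det(B-ZA)|=\E d(\xi)$.
\end{enumerate}
\end{lem}

\begin{proof}
If $A$ and $B$ have a common nonzero null vector, all the determinants vanish. Otherwise, consider matrices $M$ with $M+M^\top\succ-2\kappa I$. If $(B+MA)h=0$, taking the inner product with $Ah$ and using \eqref{eq:AB} gives $Ah=0$. Then $Bh=0$ and $h=0$. Thus $\det(B+MA)$ does not vanish on this convex set of matrices, and it has a constant sign $\epsilon$ there. The set contains $\tau I$ for $\tau>-\kappa$, and its closure contains $-Z$. This proves the assertions on signs, and (iii) follows from Lemma~\ref{lem:GG}.

For $\tau>-\kappa$, we have $(\log d)'(\tau)=\Tr[A(B+\tau A)^{-1}]$. The quadratic form of the matrix in brackets at the vector $(B+\tau A)h$ is at least $(\kappa+\tau)\|Ah\|^2$. Its trace is therefore nonnegative, which proves (i).

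Finally, set $B_0=B-\kappa A$. By \eqref{eq:AB}, $\|(B_0-sA)h\|\leq\|(B_0+sA)h\|$ for all $h$. Hence $(B_0-sA)(B_0+sA)^{-1}$ is a contraction, and (ii) follows.
\end{proof}

We write $d_t$ for this polynomial at the chart point $t$.

\subsection{Counting solutions}

Set $\gamma(t)=(2\pi)^{-(n-1)/2}e^{-\|\nu(t)\|^2/2}$.

\begin{lem}\label{lem:count}
On each chart, for nonnegative Borel functions $f_1$ and $f_2$,
\begin{align}
\E\sum_{t\in E:\,W\omega(t)=\nu(t)}f_1(t,Q^\top WQ)
&=\int_E\gamma(t)\,\E\bigl[f_1(t,Z)\,|\det(B-ZA)|\bigr]\,dt,\label{eq:countW}\\
\E\sum_{\substack{t\in E,\ \tau>-\kappa:\\ g=\nu(t)+\tau\omega(t)}}f_2(t,\tau)
&=\int_E\gamma(t)\int_{-\kappa}^\infty f_2(t,\tau)\,\varphi(\tau)\,d_t(\tau)\,d\tau\,dt.\label{eq:countg}
\end{align}
\end{lem}

\begin{proof}
For $t\in E$, the skew-symmetric matrices that map $\omega$ to $\nu$ are exactly
\[
\Psi(t,Z)=\nu\omega^\top-\omega\nu^\top+QZQ^\top,
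\]
with $Z$ skew-symmetric of size $n-1$. The map $\Psi$ is locally Lipschitz between spaces of dimension $n(n-1)/2$. To compute its Jacobian at $(t,Z)$, freeze the orthonormal frame $(\omega,Q)$ at $t$ and use the orthonormal coordinates $(Q^\top W\omega,\,Q^\top WQ)$ on the target. A variation $\dot Z$ has image $(0,\dot Z)$. For a general variation, differentiating $\Psi\omega=\nu$ gives
\begin{equation}\label{eq:dPsi}
Q^\top\dot\Psi\,\omega=Q^\top\dot\nu-Q^\top\Psi\,\dot\omega=(B-ZA)\,\dot t .
\end{equation}
The differential is therefore block triangular, with absolute determinant $|\det(B-ZA)|$. The density of $W$ at $\Psi(t,Z)$ is $\gamma(t)$ times the standard Gaussian density of $Z$. The area formula gives \eqref{eq:countW}.

Now consider the map $(t,\tau)\mapsto g=\nu+\tau\omega$. Its derivative in $\tau$ is $\omega$, and
\begin{equation}\label{eq:dg}
Q^\top\dot g=(B+\tau A)\,\dot t .
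\end{equation}
Its absolute Jacobian is thus $d_t(\tau)$ for $\tau>-\kappa$. Since $\varphi_n(\nu+\tau\omega)=\gamma(t)\varphi(\tau)$, the area formula gives \eqref{eq:countg}.
\end{proof}

\section{The exact law}\label{app:exact}

\subsection{Uniqueness: proof of Proposition~\ref{prop:unique}}

Take $f_1=1$ in \eqref{eq:countW}. The right-hand side is finite because $E$, $A$, and $B$ are bounded. Almost surely, therefore, the solutions of \eqref{eq:P} have at most countably many directions. They form the zero set of the maximal monotone operator $F-X$, which is convex and omits the origin. If two solutions were not on a common ray, they would be linearly independent, and the segment between them would contain uncountably many directions. Together with the construction of $\iota$, this proves (i).

The set $\cD$ is a continuous image of $\Sigma\times(-\kappa,\infty)$, so it is a countable union of compact sets. Let $g=\nu+\tau\omega$ and $g'=\nu'+\tau'\omega'$ be as in \eqref{eq:reduced}. For unit vectors,
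\[
(\omega-\omega')^\top(\tau\omega-\tau'\omega')=\tfrac12(\tau+\tau')\|\omega-\omega'\|^2 .
\]
Adding \eqref{eq:mono} and using the Cauchy--Schwarz inequality gives
\[
\|\omega-\omega'\|\leq\frac{2\|g-g'\|}{(\kappa+\tau)+(\kappa+\tau')}\leq\frac{2\|g-g'\|}{\kappa+\tau}.
\]
Thus $g$ determines $\omega$, and hence $\tau$ and $\nu$. The last bound shows that $\omega$ and $\tau=g^\top\omega$ are continuous on $\cD$, and then that $\omega$ is locally Lipschitz. This proves (ii). \hfill$\Box$

\subsection{The weight: proof of Theorem~\ref{thm:exact}}

By Proposition~\ref{prop:unique}, each sum in Lemma~\ref{lem:count}, taken over all charts, almost surely has at most one term. Hence, by Lemma~\ref{lem:det}(iii), the chart coordinate $t$ of the solution of \eqref{eq:P} has density
\begin{equation}\label{eq:densP}
\gamma(t)\int_{\R}\varphi(\tau)\,d_t(\tau)\,d\tau .
\end{equation}
For the one-factor problem, the pair $(t,\tau)$ has density $\gamma(t)\varphi(\tau)d_t(\tau)$ on $\tau>-\kappa$.

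We reflect the part of \eqref{eq:densP} below $-\kappa$. For $\tau>-\kappa$, put $\tau^*=-2\kappa-\tau$, so that $\varphi(\tau^*)=e^{-2\kappa(\kappa+\tau)}\varphi(\tau)$. Points with $d_t\equiv0$ contribute to neither law. At all other points,
\begin{equation}\label{eq:fold}
\int_\R\varphi\,d_t=\int_{-\kappa}^\infty\Lambda_t\,\varphi\,d_t,
\qquad\text{where}\quad
\Lambda_t(\tau)=1+e^{-2\kappa(\kappa+\tau)}\frac{d_t(\tau^*)}{d_t(\tau)} .
\end{equation}
Lemma~\ref{lem:det}(ii) gives
\begin{equation}\label{eq:Lbound}
|\Lambda_t(\tau)-1|\leq e^{-2\kappa(\kappa+\tau)}\leq1 .
\end{equation}

Almost every $g\in\cD$ is the image of a pair $(t,\tau)$ at which \eqref{eq:dg} holds and $d_t(\tau)>0$. Since $\dot\omega=QA\dot t$, the chain rule gives $J=QA(B+\tau A)^{-1}Q^\top$ almost everywhere. Consequently,
\[
\det\bigl(I_n-2(\kappa+\tau)J\bigr)
=\frac{\det\bigl(B+\tau A-2(\kappa+\tau)A\bigr)}{\det(B+\tau A)}
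=\frac{d_t(\tau^*)}{d_t(\tau)},
\]
so $\Lambda(g)=\Lambda_t(\tau)$. Multiplying \eqref{eq:fold} by $\gamma(t)f(\iota(\omega(t),\nu(t)))$ and integrating over all charts proves \eqref{eq:exact}.

Suppose that \eqref{eq:P} is almost surely solvable. Given $W$, let $t$ be the chart coordinate of its solution, and draw $T$ from the probability density
\begin{equation}\label{eq:Tlaw}
\frac{\Lambda_t(\tau)\,\varphi(\tau)\,d_t(\tau)}{\E d_t(\xi)},\qquad\tau>-\kappa .
\end{equation}
Then $(t,T)$ has density $\gamma(t)\Lambda_t(\tau)\varphi(\tau)d_t(\tau)$. By \eqref{eq:countg}, the vector $G=\nu(t)+T\omega(t)$ has Lebesgue density $\Lambda\varphi_n$. \hfill$\Box$

\subsection{Relative error: proof of Theorem~\ref{thm:ratio}}

Consider the probability measure $\varphi(\tau)\,d\tau/\Phi(\kappa)$ on $(-\kappa,\infty)$. The function $d_t$ is nondecreasing there. The function $e^{-2\kappa(\kappa+\tau)}$ is nonincreasing, with mean
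\[
\frac1{\Phi(\kappa)}\int_{-\kappa}^\infty\varphi(2\kappa+\tau)\,d\tau=\delta .
\]
Functions of opposite monotonicity have nonpositive covariance. Together with \eqref{eq:Lbound}, this yields
\begin{equation}\label{eq:cheb}
\int_{-\kappa}^\infty|\Lambda_t-1|\,\varphi\,d_t
\leq\int_{-\kappa}^\infty e^{-2\kappa(\kappa+\tau)}\varphi(\tau)\,d_t(\tau)\,d\tau
\leq\delta\int_{-\kappa}^\infty\varphi\,d_t .
\end{equation}
Multiplying by $\gamma(t)$ and integrating over the points of $\iota^{-1}(\cA)$ proves \eqref{eq:ratio}. The bound on $\delta$ follows from $\Phi(-\kappa)\leq e^{-\kappa^2/2}/2$ and $\Phi(\kappa)\geq1/2$. If $\mu>0$, then $\Lambda$ is a probability density with respect to $\cN(0,I_n)$. The total variation distance equals $\E(\Lambda(g)-1)_+$, which is at most $\delta$ by \eqref{eq:cheb}. \hfill$\Box$

\section{Inference: proof of Theorem~\ref{thm:debias}}\label{app:debias}

The decomposition of $\wh s-S\wh x$ is a restatement of \eqref{eq:G}. To bound $\wh T-T$, set $\beta=\sigma/\mu=\sqrt n/\kappa$. We condition on the chart and on the coordinate $t$ of the solution, and write $\E_t$ for the conditional expectation. We show that both $\wh T$ and $T$ are close to a number that depends only on $t$.

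By \eqref{eq:countW}, the conditional law of $Z=Q^\top WQ$ has a density proportional to $\Delta(Z)=|\det(B-ZA)|$ with respect to the standard Gaussian law. Since $\kappa>0$ and $d_t\not\equiv0$ almost surely, the proof of Lemma~\ref{lem:det} shows that $\Delta>0$ everywhere. Put $N=A(B-ZA)^{-1}$. By \eqref{eq:AB}, $(Ah)^\top(B-ZA)h\geq\kappa\|Ah\|^2$. Hence
\begin{equation}\label{eq:N}
\|N\|\leq1/\kappa,\qquad\|N\|_{\rm F}\leq\beta .
\end{equation}
By \eqref{eq:dPsi} and the chain rule, the derivative of $\wh\omega$ in the direction $\dot W$ is almost surely $QNQ^\top\dot W\omega$. For $\dot W=h\omega^\top-\omega h^\top$, this equals $QNQ^\top h$. Thus $\wh T=\Tr N$.

We first show that $\wh T$ concentrates. Regard $\log\Delta$ and $\Tr N$ as functions of the entries of $Z$ above the diagonal. Their differentials are $-\Tr(\dot ZN)$ and $\Tr(\dot ZN^2)$. By \eqref{eq:N}, their Lipschitz constants are at most $\sqrt2\beta$ and $\sqrt2\beta/\kappa$, respectively. The Gaussian logarithmic Sobolev and transport inequalities \citep{BGL} imply that the squared quadratic Wasserstein distance from the standard Gaussian law is at most the relative Fisher information. For the conditional law of $Z$, the latter is $\E_t\|\nabla\log\Delta\|^2\leq2\beta^2$. Let $m$ be the mean of $\Tr N$ under the standard Gaussian law. An optimal coupling and the Gaussian Poincar\'e inequality give
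\begin{equation}\label{eq:That}
\bigl(\E_t(\wh T-m)^2\bigr)^{1/2}\leq\eps_n:=\frac{\sqrt2\beta(1+\sqrt2\beta)}{\kappa}.
\end{equation}
Also, $|m|\leq n/\kappa=\beta^2\kappa$.

We turn to $T$. Lemma~\ref{lem:GG}, applied with $B+sA$ in place of $B$, gives
\[
\frac{\E d_t(\xi+s)}{\E d_t(\xi)}=\E_t\det(I+sN),\qquad s\in\R.
\]
Differentiating once and twice at $s=0$ and integrating by parts in $\xi$, we find
\[
\frac{\E[\xi\,d_t(\xi)]}{\E d_t(\xi)}=\E_t\wh T,\qquad
\frac{\E[(\xi^2-1)\,d_t(\xi)]}{\E d_t(\xi)}=\E_t\bigl[\wh T^2-\Tr N^2\bigr].
\]
Therefore,
\begin{equation}\label{eq:signed}
\frac{\E[(\xi-m)^2d_t(\xi)]}{\E d_t(\xi)}
=1+\E_t(\wh T-m)^2-\E_t\Tr N^2\leq1+\eps_n^2+\beta^2 .
\end{equation}

The law \eqref{eq:Tlaw} arises from the signed measure in \eqref{eq:signed} by moving the mass at each $\tau^*<-\kappa$ to $\tau$. With $s=\kappa+\tau$, we have
\[
\bigl|(\tau-m)^2-(\tau^*-m)^2\bigr|=4s|\kappa+m|\leq4(1+\beta^2)e^{\kappa s},
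\]
while $|\varphi(\tau^*)d_t(\tau^*)|\leq e^{-2\kappa s}\varphi(\tau)d_t(\tau)$. By \eqref{eq:cheb} and the Cauchy--Schwarz inequality,
\[
\int_{-\kappa}^\infty e^{-\kappa(\kappa+\tau)}\varphi(\tau)\,d_t(\tau)\,d\tau
\leq\sqrt\delta\int_{-\kappa}^\infty\varphi\,d_t
\leq\frac{\sqrt\delta}{1-\delta}\,\E d_t(\xi).
\]
It follows that
\[
\E_t(T-m)^2\leq1+\beta^2+\eps_n^2+\frac{4(1+\beta^2)\sqrt\delta}{1-\delta}.
\]
For fixed $\beta$, we have $\eps_n=O(n^{-1/2})$ and $\delta\leq e^{-n/(2\beta^2)}$. Combining the last display with \eqref{eq:That} and averaging over $t$ proves the bound on $\E(\wh T-T)^2$.

Under the additional hypothesis, $\|(\wh T-T)\wh\omega\|_\infty=o_\P(1/\sqrt{\log n})$. By Theorem~\ref{thm:ratio}, $G$ can be coupled to equal $g$ with probability tending to one. The variable $\sqrt{2\log n}\,(\|g\|_\infty-q_n)$ converges to a shifted Gumbel law, which is continuous. The coverage assertion follows. \hfill$\Box$

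\section{Maximal lotteries}\label{app:lottery}

\subsection{Parity: proof of Theorem~\ref{thm:lottery}}

Let $\cC^\circ$ be the polar cone of $\cC$. For $p\in\cP$ and $p^\top y=0$, the vector $y$ is normal to $\cP$ at $p$ exactly when $y\in\cC^\circ$. Thus \eqref{eq:R} asks for a unit vector $\omega\in\cC$ and a number $\tau>0$ such that $R\omega+g-\tau\omega$ lies in $\cC^\circ$ and is orthogonal to $\omega$. By Moreau's decomposition, this says that $\tau\omega=\pi(z)$ for $z=R\omega+g$, which is \eqref{eq:z}. By Proposition~\ref{prop:unique}, the locally Lipschitz map
\[
z\longmapsto g(z)=z-R\,\omega(z)
\]
is a bijection from $\R^n\setminus\cC^\circ$ onto $\cD$.

Up to a null set, $\R^n$ is a disjoint union of open regions indexed by the faces $\mathcal F$ of $\cC$. The region of $\mathcal F$ is the sum of the relative interiors of $\mathcal F$ and $\cC^\circ\cap\mathcal F^\perp$. On it, $\pi$ is the orthogonal projection onto the span of $\mathcal F$. For $\mathcal F\neq\{0\}$, we therefore have
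\[
D\omega(z)=\Pi/\tau,\qquad Dg(z)=I_n-R\Pi/\tau .
\]
Let $R_0$ be the compression of $R$ to the range of $\Pi$. It is skew-symmetric of size $k-1$, so $\det Dg=\det(I-R_0/\tau)\geq1$. Hence $\tau J=\Pi(I_n-R\Pi/\tau)^{-1}$, and
\[
\det(I_n-2\tau J)=\frac{\det(I_n-R\Pi/\tau-2\Pi)}{\det(I_n-R\Pi/\tau)}
=\frac{\det(-I-R_0/\tau)}{\det(I-R_0/\tau)}=(-1)^{k-1}.
\]
The last step uses $\det(I+R_0/\tau)=\det(I-R_0/\tau)$, which follows by transposition.

Since $\kappa=0$, we obtain $\Lambda=2\cdot\one\{k\text{ odd}\}$ almost everywhere on $\cD$. The game always has an equilibrium, so $\E\Lambda(g)=1$. This gives the probability $1/2$, and \eqref{eq:exact} gives the conditional law. Finally, $X\wh\omega\in\cC^\circ$ is orthogonal to $\wh\omega$, and $T>0$. Thus $\pi(\wh z)=T\wh\omega$ and $g(\wh z)=G$. The change of variables $g=g(z)$ in the density $\Lambda\varphi_n$ gives \eqref{eq:density}. \hfill$\Box$

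\subsection{Confidence intervals: proof of Theorem~\ref{thm:ci}}

On the region of a face of dimension $k$, write $z=\tau\omega+y$ with $y\in\cC^\circ$. Polar coordinates in the span of the face contribute a factor $\tau^{k-1}$. Moreover, $\|z-R\omega\|^2=\tau^2+\|y-R\omega\|^2$. By \eqref{eq:density}, the density of $T$ given $(\omega,y)$ is proportional to
\[
\tau^{k-1}e^{-\tau^2/2}\prod_{j=1}^{r'}\bigl(1+s_j^2/\tau^2\bigr),
\]
where $\pm\mathrm i s_j$ are the nonzero eigenvalues of $R_0$ and $2r'\leq\min(2r,k-1)$. Expanding the product shows that this is a mixture of chi laws with $k-2j$ degrees of freedom, $0\leq j\leq r'$.

A chi variable with $q$ degrees of freedom has mean between $\sqrt{q-1}$ and $\sqrt q$. By Gaussian concentration, it deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$. Hence $T\in[T_-,T_+]$ with probability at least $1-2e^{-s^2/2}$. Since $\Lambda\leq2$, we also have $\P(\|G\|_\infty>t)\leq4n\Phi(-t)$. It remains to note that \eqref{eq:G} gives
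\[
S\wh p-X\wh p=\sigma_n\bigl(T\wh p-\|\wh p\|G\bigr).
\]
This completes the proof. \hfill$\Box$

\subsection{Limit theorems: proof of Theorems~\ref{thm:first} and~\ref{thm:second}}

We first solve \eqref{eq:fixed}, and then compare \eqref{eq:density} with a product measure.

\begin{lem}\label{lem:fixed}
Let $\ell$ be any random vector with $\E\ell\ell^\top=I_{2r}$. Then \eqref{eq:fixed} has a unique solution. It satisfies $\|a\|\leq1$ and $\rho=\P(Y>0)\leq1/2$, with equality if and only if $\E\ell=0$.
\end{lem}

\begin{proof}
Put $V=Y_+/(\E Y_+^2)^{1/2}$. The map $a\mapsto\E[\ell V]$ is continuous and, by Bessel's inequality, takes values in the closed unit ball. Brouwer's theorem gives a solution.

For two solutions, $\E[(V-V')(Y-Y')]=(a-a')^\top K(a-a')=0$. On the other hand, $VY=\sqrt\rho\,V^2$ and $V'Y\leq\sqrt\rho\,VV'$, and likewise with the two solutions interchanged. The same expectation is therefore at least $(\sqrt\rho+\sqrt{\rho'})(1-\E VV')$. Thus $V=V'$, and $a=a'$.

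Since $a^\top Ka=0$, Gaussian integration by parts gives
\[
\rho=\E[Y_+Y]=\E[Y_+\xi]=\P(Y>0).
\]
Also, $\sqrt\rho=\E[V\xi]\leq\E[V\xi_+]\leq1/\sqrt2$. Equality forces $Y_+=\xi_+$, hence $\ell^\top Ka=0$ almost surely. As $K$ is invertible, $a=0$, and then \eqref{eq:fixed} gives $\E\ell=0$. Conversely, if $\E\ell=0$, then $a=0$ and $\rho=1/2$ solve \eqref{eq:fixed}.
\end{proof}

Under Assumption~\ref{ass:load}, the second moments of the loadings converge, so $\|\ell_i\|^2$ is uniformly integrable under the empirical distributions. In particular, $\max_i\|\ell_i\|^2/n\to0$, and empirical averages of continuous functions of at most quadratic growth converge. Every limit point of $a_n$ therefore solves \eqref{eq:fixed}. By uniqueness, $(a_n,\rho_n)\to(a,\rho)$.

\smallskip
\noindent\textit{The product measure.}
Let $\Q_n$ be the law of the vector with coordinates $z_i=m_i+\xi_i$, where $m_i=\ell_i^\top Ka_n$ and the $\xi_i$ are independent standard normal variables. Set
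\[
a(z)=U^\top\omega(z)=\frac{n^{-1}\sum_i\ell_i(z_i)_+}{\bigl(n^{-1}\sum_i(z_i)_+^2\bigr)^{1/2}},
\]
with $a(z)=0$ if $z_+=0$, and define
\[
\zeta_n=\frac1{\sqrt n}\sum_i\ell_i(z_i-m_i),\qquad
\eta_n=\sqrt n\,(a(z)-a_n),\qquad
\chi_n=\sqrt n\,\Bigl(\frac{k(z)}n-\rho_n\Bigr).
\]
Under $\Q_n$, the two averages in $a(z)$ have means $\sqrt{\rho_n}\,a_n$ and $\rho_n$, and $k(z)/n$ has mean $\rho_n$. After centering, the vector
\begin{equation}\label{eq:summand}
\bigl(\ell_i\xi_i,\ \ell_i(z_i)_+,\ (z_i)_+^2,\ \one\{z_i>0\}\bigr)
\end{equation}
has norm at most $C(1+\|\ell_i\|)(1+\xi_i^2)$. Lyapunov's condition holds because $\max_i\|\ell_i\|^2/n\to0$, and the averaged covariances converge. The central limit theorem and the delta method give $(\zeta_n,\eta_n,\chi_n)\Rightarrow(\zeta,\eta,\chi)$ under $\Q_n$. The limit is centered Gaussian, $(\eta,\chi)$ is as in Theorem~\ref{thm:second}, and $\zeta\sim\cN(0,I_{2r})$. Gaussian integration by parts gives $\E\eta\zeta^\top=H$ and $\E\chi\zeta=c$. Hence
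\begin{equation}\label{eq:regress}
\eta=H\zeta+\eta',\qquad\chi=c^\top\zeta+\chi',
\end{equation}
with $(\eta',\chi')$ independent of $\zeta$.

The sign $\epsilon_n=(-1)^{k(z)-1}$ is asymptotically independent of these variables. Indeed, let $h_i$ be a fixed linear functional of the centered vector \eqref{eq:summand}. The expectation of $\epsilon_n\exp(\mathrm i\sum_ih_i/\sqrt n)$ is, up to sign, a product of $n$ factors of modulus at most one. At least half of the indices have $\|\ell_i\|^2\leq4r$. For them, the factor has modulus at most $|1-2\Phi(m_i)|+O(n^{-1/2})$, which is bounded away from one for large $n$. The product therefore tends to zero. Thus $\epsilon_n$ converges, jointly with the other variables, to an independent uniform sign $\epsilon$.

\smallskip
\noindent\textit{The likelihood ratio.}
Let $L_n$ be the density of the law \eqref{eq:density} with respect to $\Q_n$. We have $R=\sqrt n\,UKU^\top$, so $(R\,\omega(z))_i-m_i=\ell_i^\top K\eta_n/\sqrt n$. Therefore,
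\[
L_n=(1+\epsilon_n)\det(I-KH_n)\exp\bigl(\zeta_n^\top K\eta_n-\tfrac12\|K\eta_n\|^2\bigr),
\]
where
\[
H_n=\frac{\sqrt n}{\tau(z)}\,U^\top\Pi(z)U
=\frac{\sqrt n}{\tau(z)}\Bigl(\frac1n\sum_i\ell_i\ell_i^\top\one\{z_i>0\}-a(z)a(z)^\top\Bigr).
\]
The entries of the last average have variance at most $n^{-2}\sum_i\|\ell_i\|^4\to0$. Hence $H_n\to H$ in $\Q_n$-probability. In particular, $H\succeq0$, and
\[
\det(I-HK)=\det(I-KH)=\det(I-H^{1/2}KH^{1/2})\geq1 .
\]
Thus, jointly with the variables above, $L_n\Rightarrow L=(1+\epsilon)\psi(\zeta,\eta)$, where
\[
\psi(\zeta,\eta)=\det(I-KH)\exp\bigl(\zeta^\top K\eta-\tfrac12\|K\eta\|^2\bigr).
\]

Put $\zeta^*=\zeta-K\eta=(I-KH)\zeta-K\eta'$. Then
\[
\psi(\zeta,\eta)\,\varphi_{2r}(\zeta)=\det(I-KH)\,\varphi_{2r}(\zeta^*).
\]
Changing variables from $\zeta$ to $\zeta^*$, with $(\eta',\chi')$ fixed, shows that $\E L=1$. It also shows that, under the measure tilted by $L$, the triple $(\zeta^*,\eta',\chi')$ has the original law of $(\zeta,\eta',\chi')$.

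Since $L_n\geq0$ has mean one and $\E L=1$, the sequence $L_n$ is uniformly integrable. Consequently, the statistics $(\eta_n,\chi_n)$ evaluated at $\wh z$ converge to the law of $(\eta,\chi)$ under the tilted measure. Substituting $\zeta=\zeta^*+K\eta$ into \eqref{eq:regress} gives
\[
\eta=(I-HK)^{-1}(H\zeta^*+\eta'),\qquad
\chi=(c^\top\zeta^*+\chi')+c^\top K\eta .
\]
This proves the joint limit in Theorem~\ref{thm:second}. Together with Lemma~\ref{lem:fixed}, it also proves Theorem~\ref{thm:first}.

\smallskip
\noindent\textit{Subsets of coordinates.}
If $|\mathcal I_n|=o(n)$, uniform integrability gives $n^{-1}\sum_{i\in\mathcal I_n}(1+\|\ell_i\|^2)\to0$. Under $\Q_n$, the pair $(\zeta_n,\eta_n)$ therefore differs by $o_\P(1)$ from a normalized sum over $i\notin\mathcal I_n$. For $M>0$, let $\psi_{n,M}$ be the value of $\min(\psi,M)$ at this sum, and let $e_M=\E(\psi(\zeta,\eta)-M)_+$. Uniform integrability of $L_n$ gives
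\[
\E_{\Q_n}\bigl|L_n-(1+\epsilon_n)\psi_{n,M}\bigr|\longrightarrow e_M .
\]
The sign $\epsilon_n$ is the product of a sign determined by the coordinates in $\mathcal I_n$ and a sign determined by the others. The product argument above applies to the second sign. Hence the conditional expectation of $(1+\epsilon_n)\psi_{n,M}$ given $(z_i)_{i\in\mathcal I_n}$ converges uniformly to $1-e_M$. It follows that
\[
\limsup_{n\to\infty}\E_{\Q_n}\Bigl|\E_{\Q_n}\bigl[L_n\mid(z_i)_{i\in\mathcal I_n}\bigr]-1\Bigr|\leq2e_M .
\]
The conditional expectation on the left is the likelihood ratio of the two marginal laws. Letting $M\to\infty$ proves the total variation assertion. \hfill$\Box$

\end{document}
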